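# The Price of Privacy in Vertical Federated Learning: the Role of the Common Seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Vertical Federated Learning (VFL) each training record is split between devices, and the device with the labels sees all the traffic. The other devices can protect their features with independent noise, or with masks drawn from a common seed that the label holder does not know. This paper determines how long that seed must be. We give a differentially private method that, for fixed privacy parameters, has excess risk $\mathcal O(m^{-1/2})$ with $m$ secret bits and $s\ge m$ records, for any number of devices and features. We then prove a nearly matching lower bound. For logistic regression on at least $5\ln s/\ln\ln s$ devices, every private protocol has worst-case excess risk at least $m^{-1/2}s^{-o(1)}$, whatever its noise, number of rounds and message lengths. With polynomially many records, accuracy $\alpha$ therefore costs $\alpha^{-2\pm o(1)}$ secret bits.

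## 1 Introduction

Federated learning trains one model on data that stay on separate devices. In the horizontal setting each device owns whole records, and in the vertical setting it owns some features of every record. This difference matters for privacy. A device that owns a whole record can compute its gradient and then add noise. With $s$ records this gives the rate $s^{-1/2}$, up to factors polynomial in the dimension and the inverse privacy level (Duchi et al., 2013). In VFL no device can compute a gradient alone, so the noise enters before the loss is applied.

Beznosikov et al. (2026) use this observation to motivate a saddle point reformulation of VFL, in which message noise stays additive. They offer two privacy tools, independent noise and homomorphic encryption. For coin flips, compression and coordinate sampling, they also give all devices the same random seed. It is natural to use a common seed for the noise too. If it is hidden from the label holder, its length interpolates between their two tools: an empty seed gives independent noise, and a long one gives one-time pads.

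Both extremes have been studied. For noise that each party generates itself, there are two-party lower bounds (McGregor et al., 2010), results on pattern counting (Cohen-Addad et al., 2023), and minimax rates under componentwise privacy (Amorino and Gloter, 2023). Minimax rates are also known for correlations and linear regression (Chakraborty et al., 2025; Auddy et al., 2026). At the other extreme, cancelling masks and correlated noise hide individual messages from the server (Bonawitz et al., 2017; Allouah et al., 2024; Pathegama et al., 2026). These works do not charge for the entropy of the shared randomness. Optimal key sizes are known for the perfectly secure computation of a sum (Zhao and Sun, 2024), but a learning method need not compute sums or be perfectly secure. We know of no earlier bound on the secret randomness that private learning itself requires. We ask three questions:

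1. *What accuracy can private VFL reach with an $m$-bit secret seed?*
2. *Must the seed grow with the number of devices or features?*
3. *Can noise, interaction or reuse of the seed make a much shorter seed sufficient?*

### 1.1 Our contribution

- **A method with a short seed.** Algorithm 1 spends $\mathcal O(1)$ secret bits per record on average, for any number of devices and features. It is private against the label holder and against any coalition of the other devices (Theorem 1).
- **A lower bound for all protocols.** Theorem 3 bounds the risk from below in terms of the seed entropy and a finite difference of the loss. It places no limit on communication or computation.
- **The seed complexity of logistic regression.** With at least $5\ln s/\ln\ln s$ devices, the optimal risk is $m^{-1/2}s^{\pm o(1)}$ (Corollary 2).
- **Comparison with perfect secrecy.** For a fixed number of devices, we find a range of seed lengths where differential privacy is at most a constant factor more accurate than perfect secrecy (Corollary 3).

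All results are theoretical. They concern devices that follow the protocol and have unlimited computing power.

### 1.2 Technical preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathrm i$ for the imaginary unit. Total variation distance, relative entropy and mutual information are denoted by $\mathrm{TV}$, $\mathrm{KL}$ and $I$, the last two in nats. A *sign* is a $\{\pm1\}$-valued random variable. Constants in $\mathcal O(\cdot)$ are absolute.

**Definition 1.** Laws $P$ and $P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for every event $E$.

## 2 Secret Seed and Masked Gradient Method

**Formulation.** There are $n\ge2$ devices and $s$ records $(a_{j1},\dots,a_{jn},b_j)$, drawn independently from an unknown distribution. Device $i$ stores the vectors $a_{ji}\in\mathbb R^{d_i}$, and the first device also stores the labels $b_j$. The problem is

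$$
\min_{x\in\mathcal X_1\times\dots\times\mathcal X_n}\Big[f(x):=\mathbb E\,\ell\Big(\sum_{i=1}^n\langle a_i,x_i\rangle,\,b\Big)\Big]. \tag{1}
$$

This is the population form of the problem of Beznosikov et al. (2026), with indicator functions as regularizers. Throughout, $\|a_i\|\le1$, and $\mathcal X_i$ is a nonempty compact convex subset of $\{\|x_i\|\le R_i\}$. The radii $R_i\ge0$ are public and sum to $1$. Any per-device norm bounds take this form after rescaling.

**Definition 2.** In a *protocol with an $m$-bit seed*, devices $2,\dots,n$ share a discrete random variable $W$ with entropy at most $m$ bits, where $m\ge1$. All devices have unlimited private and public coins. The seed, the coins and the data are independent.

Finitely many messages are exchanged, each sent to or by the first device. Messages may be real vectors, and each is a function of what its sender knows. The speaking order is determined by the public coins and the earlier messages. The *transcript* $\Pi$ consists of the public coins and all messages.

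At the end, device $i$ computes and keeps a block $\hat x_i\in\mathcal X_i$. The *risk* is $\mathbb E f(\hat x)-\min f$.

**Definition 3.** The *view* of a set $C$ of devices is everything its members know. A protocol is *$(\varepsilon,\delta)$-private against $C$* if the laws of this view are $(\varepsilon,\delta)$-close for any two datasets that differ in one record and agree on the data of $C$. It is *fully private* if it is private against $\{1\}$ and against every $C\subseteq\{2,\dots,n\}$.

Pairwise keys and dealer-generated correlated noise fit Definition 2, with $W$ the collection of all secrets. Privacy against the first device is the analogue of the eavesdropper model of Allouah et al. (2024).

**Why a seed?** With noise level $\sigma$ and $K$ iterations, the bound of Beznosikov et al. (2026, Section 3.6) has a term proportional to $\sigma/\sqrt K$. Every record enters every message, so the usual privacy calibration takes $\sigma\propto\sqrt K$, and the term stops decreasing.

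Masks that sum to zero reveal only the sum of the messages, so noise needs to be added only once. But masking all messages of that method takes $(n-2)s$ secret symbols per exchange. We want a cost that does not depend on $n$.

**Basic method.** We need a loss with a rapidly convergent Fourier expansion.

**Assumption 1.** For each $b$, the function $\ell(\cdot,b)$ is convex on $[-2,2]$. Its derivatives of orders $1,\dots,7$ are continuous there and bounded in absolute value by $L$.

The logistic loss satisfies this with an absolute constant $L$. By Lemma 3, there are a number $\Lambda=\mathcal O(L)$ and complex coefficients $c_\nu(b)$ such that

$$
\ell'(z,b)=\operatorname{Re}\sum_{\nu\ge1}c_\nu(b)e^{\mathrm i\pi\nu z/2}\quad(|z|\le1),\qquad |c_\nu(b)|\le\Lambda\nu^{-6}. \tag{2}
$$

Each step of the method samples one frequency $\nu$. It estimates the corresponding exponential from about $\nu^2$ random signs, whose sum is needed only modulo a small integer.

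Let $q_\nu$ be the power of two in $[8\nu,16\nu)$, and put

$$
\phi_\nu=\frac{2\pi}{q_\nu},\qquad \lambda_\nu=\frac{\pi\nu}{2\sin\phi_\nu},\qquad B_\nu=e^{-\lambda_\nu(1-\cos\phi_\nu)} .
$$

Draw $\nu$ with probability proportional to $\nu^{-6}$, and then draw $N\sim\mathrm{Poisson}(\lambda_\nu)$. Define

$$
Q=N\log_2q_\nu+(N\phi_\nu)^2,\qquad C_0=2\,\mathbb EQ .
$$

The number $C_0$ is a finite absolute constant (Appendix A.1).

**Theorem 1.** *Suppose that Assumption 1 holds, $\varepsilon\in(0,1]$ and $\delta\in(0,1/3]$. Run Algorithm 1 with*

$$
K=\min\Big\{s,\Big\lfloor\frac m{C_0+1}\Big\rfloor\Big\},\qquad \eta=\frac\varepsilon9,\qquad \gamma=\frac1{\sqrt{C_0K\ln(1/\delta)}},
$$

*and output $x^1$ if $K=0$. The protocol uses at most $m$ uniform seed bits, is fully $(\varepsilon,\delta)$-private, and has risk*

$$
\mathcal O\left(\frac{L\sqrt{\ln(1/\delta)}}{\varepsilon^2\sqrt{\min\{m,s\}}}\right).
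$$

**Algorithm 1** (`SeedVFL` for (1)). *Input:* a feasible point $x^1$ and parameters $\gamma,\eta,K$.

Use public coins to draw, independently for each $t\le K$, a frequency $\nu^t$ as above and then independent counts $N_i^t\sim\mathrm{Poisson}(\lambda_{\nu^t}R_i)$. Compute $Q^t$ from $\nu^t$ and $N^t=\sum_iN_i^t$. If $\sum_tQ^t>C_0K$, output $x^1$ and stop.

Otherwise, for $t=1,\dots,K$, write $\nu=\nu^t$, $q=q_\nu$, $\phi=\phi_\nu$ and do the following.

1. Device $i$ privately draws $N_i^t$ independent signs with mean $\mu_i^t=\langle a_{ti},x_i^t\rangle/R_i$. Let $S_i$ be their sum.
2. Call device 2, and every device $i\ge3$ with $N_i^t>0$, *active*. The active devices read fresh masks $w_i\in\mathbb Z_q$ from the seed, uniform subject to summing to zero.
3. Device 2 privately draws $\xi\in\mathbb Z_q$ with $\mathbb P(\xi=v)=(1+\eta\cos\phi v)/q$.
4. Each active device sends $S_i+w_i\bmod q$ to the first device. Device 2 also adds $\xi$ to its message.
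5. The first device computes $U=\sum_{i=1}^nS_i+\xi\bmod q$ and broadcasts a sign $y^t$ with mean
$$
\frac{\eta\nu^6}{2\Lambda B_\nu}\operatorname{Re}\big(c_\nu(b_t)e^{\mathrm i\phi U}\big).
$$
6. Each device sets $x_i^{t+1}=\operatorname{proj}_{\mathcal X_i}(x_i^t-\gamma R_i\,y^ta_{ti})$.

*Output:* $\hat x_i=\frac1K\sum_{t=1}^Kx_i^t$.

The proof of Theorem 1 is in Appendix A.1.

**Corollary 1.** *Risk $\alpha\le L$ is attainable with $\mathcal O\big(L^2\ln(1/\delta)/(\varepsilon^4\alpha^2)\big)$ records and as many secret bits, for all $n$ and $d_1,\dots,d_n$.*

For comparison, a perfectly secure sum of $n-1$ inputs needs $n-2$ key symbols (Zhao and Sun, 2024). Algorithm 1 avoids this factor because only $\mathcal O(1)$ devices speak in an average step.

The ingredients have precedents. The masks come from secure aggregation. Random frequencies are used by Rahimi and Recht (2007), and Poisson estimators of exponentials by Beskos et al. (2006). Cesa-Bianchi et al. (2011) obtain unbiased gradients from a random number of noisy copies.

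## 3 Modification with One-Time Pads for Perfect Secrecy

Suppose that the first device holds only labels and is the only distrusted party. Then the privacy parameters disappear from the bound.

**Theorem 2.** *Suppose that Assumption 1 holds and $R_1=0$. There is a protocol with an $m$-bit seed that is $(0,0)$-private against the first device and has risk $\mathcal O\big(L/\sqrt{\min\{m,s\}}\big)$.*

The protocol and the proof are in Appendix A.2. It uses only about $m$ records, and Shannon's (1949) bound explains why its pads cannot be reused. Differential privacy, however, lets every record leak a little. One might hope to combine this allowance with a short seed and profit from all $s$ records. The next section shows how little can be gained.

## 4 Family of Lower Bounds

### 4.1 Bound for a general loss

Consider labels $b=\pm1$ and a margin loss $\ell(z,b)=h(bz)$. For independent uniform signs $\omega_1,\dots,\omega_k$, put

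$$
\Delta_k(h)=\left|\mathbb E\Big[\omega_1\cdots\omega_k\;h'\Big(\frac{\omega_1+\dots+\omega_k}{2k}\Big)\Big]\right|.
$$

This is a normalized $k$-th finite difference of $h'$. It measures the part of the gradient that depends jointly on $k$ devices.

**Theorem 3.** *Let $h$ be convex with a $1$-Lipschitz derivative. Let $\kappa,G\ge1$ be integers, $k=2\kappa+1$, $n\ge k+2$ and $\varepsilon\in[0,1]$. Put*

$$
M=m+s\delta+s\left(\frac{8\varepsilon^2}{\kappa}\right)^{\kappa}.
$$

*There are sets $\mathcal X_i$, with $R_1=0$ and total dimension $G+n-1$, for which the following holds. Every protocol with an $m$-bit seed that is $(\varepsilon,\delta)$-private against the first device has, on some distribution, risk at least*

$$
2^{-15}\min\left\{\Delta_k(h)^2,\ \frac{\Delta_k(h)^2\,G}{M},\ \frac1G\right\}.
$$

The proof is in Appendix A.3. The number $M$ acts as an effective sample size. A secret bit contributes a constant to it. Apart from the term $\delta$, a record contributes only $(8\varepsilon^2/\kappa)^\kappa$.

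The direct information bound for pure privacy, in the spirit of McGregor et al. (2010), says that the transcript and the seed together reveal $\mathcal O(m+\varepsilon^2s)$ nats. This is vacuous for constant $\varepsilon$. We instead split the entropy of the seed among the records. Once the seed is revealed, the parts of a record on different devices are conditionally independent. Either their biases are small, in which case the product of the biases is tiny, or the record uses up part of the seed's entropy.

A product of small biases also drives the bounds of Amorino and Gloter (2023). The passage from information to testing uses an inequality of Hadar et al. (2019).

### 4.2 Bound for logistic regression on many devices

Let $h(z)=\ln(1+e^{-z})$. Denote by $\mathcal R(s,n,m)$ the minimax risk of protocols with an $m$-bit seed that are private against the first device, in the worst case over dimensions and sets $\mathcal X_i$.

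**Corollary 2.** *Fix $\varepsilon\in(0,1]$ and $c\ge1$, and let $\delta=s^{-c}$. As $s\to\infty$, uniformly over $n\ge5\ln s/\ln\ln s$ and $1\le m\le s$,*

$$
\frac{s^{-\mathcal O(1/\ln\ln s)}}{\sqrt m}\ \le\ \mathcal R(s,n,m)\ \le\ \mathcal O\left(\frac{\sqrt{c\ln s}}{\varepsilon^2\sqrt m}\right).
$$

*Both bounds also hold for fully private protocols. For the worst loss satisfying Assumption 1 with $L=2$, the lower bound improves to $m^{-1/2}(\ln s)^{-\mathcal O(1)}$.*

Thus, with polynomially many records, risk $\alpha$ needs $\alpha^{-2+o(1)}$ secret bits, and Corollary 1 attains this. The bound covers every reformulation of (1), including the saddle point ones.

In practice, masks are often produced by a pseudorandom generator from a short seed. If such a protocol beats the lower bound, its privacy can only be computational.

### 4.3 Bound for logistic regression on few devices

**Corollary 3.** *Fix an odd $n\ge5$, and consider the logistic loss with $R_1=0$. If $\varepsilon\le1$ and $s(\delta+\varepsilon^{n-3})\le m\le s$, then the minimax risk under privacy against the first device is of order $m^{-1/2}$, with constants depending only on $n$. The perfectly secret protocol of Theorem 2 attains this order.*

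Both corollaries are proved in Appendix A.4. We do not claim that the last term of $M$, the factor $\varepsilon^{-2}$ in Theorem 1, or the smoothness order in Assumption 1 is optimal.

## Appendix A. Missing Proofs

### A.1 Proof of Theorem 1

The risk never exceeds $2L$, so we may assume $K\ge1$. Devices with $R_i=0$ draw no signs and have $x_i=0$. We omit them from all sums and products.

**Seed length.** Given $\nu^t=\nu$, the count $N^t$ is Poisson with mean $\lambda_\nu$. Since $\pi/(8\nu)<\phi_\nu\le\pi/(4\nu)$ and $\sin\phi_\nu\ge2\phi_\nu/\pi$, we have $\lambda_\nu\le2\pi\nu^2$. Hence

$$
\mathbb E[Q^2\mid\nu]=\mathcal O\big(\nu^4\ln^2(16\nu)\big),
$$

and $\mathbb EQ^2$ is finite. By Chebyshev's inequality, the algorithm stops early with probability $\mathcal O(1/K)$. Otherwise step $t$ reads at most $N^t\log_2q\le Q^t$ seed bits, for a total of at most $C_0K\le m$.

**Convergence.** First,

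$$
\lambda_\nu(1-\cos\phi_\nu)=\frac{\pi\nu}2\tan\frac{\phi_\nu}2\le\frac\pi2\tan\frac\pi8<\ln2 .
$$

Thus $B_\nu\ge1/2$, and by (2) the mean in line 5 lies in $[-\eta,\eta]$.

Consider the ideal run, with an unlimited seed and no early stop. Put $z^t=\sum_i\langle a_{ti},x_i^t\rangle$, and condition on $x^t$, record $t$ and $\nu^t=\nu$. A sign with mean $\mu$ has characteristic function $\cos\phi+\mathrm i\mu\sin\phi$. The generating function of the Poisson law gives

$$
\mathbb E\,e^{\mathrm i\phi\sum_iS_i}=\prod_i\exp\big(\lambda_\nu R_i(\cos\phi-1+\mathrm i\mu_i^t\sin\phi)\big)=B_\nu e^{\mathrm i\pi\nu z^t/2}.
$$

Also $\mathbb Ee^{\mathrm i\phi\xi}=\eta/2$. Averaging over $\nu$ and using (2), we obtain

$$
\mathbb E[y^t\mid x^t,\text{record }t]=\tau\,\ell'(z^t,b_t),\qquad \tau=\frac{\eta^2}{4\Lambda\sum_\nu\nu^{-6}}. \tag{3}
$$

Let $x^*$ solve (1). Projections are nonexpansive, so

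$$
\|x_i^{t+1}-x_i^*\|^2\le\|x_i^t-x_i^*\|^2-2\gamma R_iy^t\langle a_{ti},x_i^t-x_i^*\rangle+\gamma^2R_i^2 .
$$

Divide by $2\gamma R_i$ and sum over $t$ and $i$. Since $\|x_i^1-x_i^*\|\le2R_i$,

$$
\sum_{t=1}^Ky^t\sum_i\langle a_{ti},x_i^t-x_i^*\rangle\le\frac2\gamma+\frac{\gamma K}2 .
$$

Record $t$ is independent of $x^t$. Hence (3), convexity and Jensen's inequality give

$$
\mathbb Ef(\hat x)-f(x^*)\le\frac1\tau\left(\frac2{\gamma K}+\frac\gamma2\right). \tag{4}
$$

The actual run equals the ideal one unless it stops early. This adds at most $\mathcal O(L/K)$ to the risk. Substituting the parameters gives the stated bound.

**Privacy.** Fix an observer, either $C=\{1\}$ or $C\subseteq\{2,\dots,n\}$. Take two datasets that differ only in record $j$ and agree on the data of $C$.

Condition on the public coins, on the private coins of $C$, and on the seed if $1\notin C$. These have the same law under both datasets. If the algorithm stops early, there is nothing to prove.

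Let $\Phi^t=\prod_{i\notin C}(\cos\phi+\mathrm i\mu_i^t\sin\phi)^{N_i^t}$, so that $|\Phi^t|\le1$. Given the past view, the new observation at step $t$ is as follows.

- If $C=\{1\}$, the masked messages are uniform subject to their sum. This sum equals $v$ with probability $\big(1+\eta\operatorname{Re}(e^{-\mathrm i\phi v}\Phi^t)\big)/q$.
- If $1\notin C$, the only observation is $y^t$. It equals $\pm1$ with probability $\big(1\pm\eta\operatorname{Re}(\psi^t\Phi^t)\big)/2$, where $|\psi^t|\le1$. The factor $\psi^t$ accounts for the label, the noise and the signs of $C$. For $t\ne j$ it is the same under both datasets.

In both cases the past view determines $y^1,\dots,y^{t-1}$. For the same past view, the two runs have equal iterates when $t\le j$. When $t>j$, nonexpansiveness shows that their $i$-th blocks differ by at most $2\gamma R_i$. Then each $\mu_i^t$ changes by at most $2\gamma$, and $\Phi^t$ changes by at most $2\gamma N^t\phi_{\nu^t}$.

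Since $\eta\le1/3$, the log-likelihood ratio of step $t$ is therefore

- zero for $t<j$;
- at most $3\eta$ in absolute value for $t=j$;
- at most $\varepsilon_t=3\eta\gamma N^t\phi_{\nu^t}$ in absolute value for $t>j$.

The stopping rule ensures

$$
\Sigma:=\sum_t\varepsilon_t^2\le9\eta^2\gamma^2C_0K=\frac{\varepsilon^2}{9\ln(1/\delta)} .
$$

A log-likelihood ratio bounded by $\varepsilon_t$ in absolute value has mean at most $\varepsilon_t^2/2$ (Bun and Steinke, 2016). By the Azuma–Hoeffding inequality, with probability at least $1-\delta$ the total log-likelihood ratio is at most

$$
3\eta+\frac\Sigma2+\sqrt{2\Sigma\ln(1/\delta)}\le\varepsilon\left(\frac13+\frac1{18}+\frac{\sqrt2}3\right)<\varepsilon .
$$

The same holds with the datasets exchanged, so the two views are $(\varepsilon,\delta)$-close. ∎

### A.2 Proof of Theorem 2

The first device sends the labels to device 2 and afterwards only relays messages. Run Algorithm 1 with the same $K$, with $\eta=1$ and $\gamma=K^{-1/2}$, and with two changes:

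- Each active device $i\ge3$ sends $S_i+w_i\bmod q$ to device 2, where the masks $w_i$ are independent and uniform.
- Device 2 removes the masks, performs line 5, and broadcasts $y^t$ multiplied by a fresh uniform sign from the seed.

At most $(C_0+1)K\le m$ seed bits are used. Given the public coins, all relayed messages are independent and uniform. Hence the view of the first device does not depend on the features of the others.

Relations (3) and (4) still hold, as does the bound on the probability of an early stop. They give the stated risk. ∎

### A.3 Proof of Theorem 3

We begin with the lemma that charges a single record to the seed.

**Lemma 1.** *Let $\omega$ be uniform on $\{\pm1\}^k$ and $\varepsilon\le1$. Let $V$ and $W$ be random variables such that:*

1. *the laws of $V$ given $\omega=w$ and given $\omega=w'$ are $(\varepsilon,\delta)$-close for all $w,w'$;*
2. *given $(V,W)$, the coordinates of $\omega$ are independent, with means $\beta_1,\dots,\beta_k$.*

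*Then every set $S$ of at least $\kappa\ge1$ coordinates satisfies*

$$
\mathbb E\prod_{i\in S}\beta_i^2\le\left(\frac{8\varepsilon^2}\kappa\right)^\kappa+80\,I(\omega;W\mid V)+160\,\delta .
$$

*Proof.* Let $p$ be the law of $\omega$ given $(V,W)$, let $\bar p$ be its law given $V$, and let $u$ be the uniform law. Define $\tilde p(w)$ by clipping $\bar p(w)$ to the interval $[e^{-\varepsilon}u(w),e^\varepsilon u(w)]$.

By condition 1 and averaging over $w'$, the law of $V$ given $\omega=w$ is $(\varepsilon,\delta)$-close to the law of $V$. Moreover,

$$
\mathbb E[\bar p(w)\mathbf 1_{V\in E}]=u(w)\,\mathbb P(V\in E\mid\omega=w).
$$

Apply this to the events $\{\bar p(w)>e^\varepsilon u(w)\}$ and $\{\bar p(w)<e^{-\varepsilon}u(w)\}$. We get $\mathbb E|\bar p(w)-\tilde p(w)|\le2\delta u(w)$.

Put $T=\|\sqrt p-\sqrt{\bar p}\|+\|\sqrt{\bar p}-\sqrt{\tilde p}\|$. The square of the first term is at most $\mathrm{KL}(p\|\bar p)$. The square of the second is at most $\sum_w|\bar p(w)-\tilde p(w)|$. Therefore

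$$
\mathbb ET^2\le2I(\omega;W\mid V)+4\delta. \tag{5}
$$

Let $r=\min\{\|\beta\|^2,8\}$. By condition 2,

$$
\|\sqrt p-\sqrt u\|^2=2-2\prod_i\frac{\sqrt{1+\beta_i}+\sqrt{1-\beta_i}}2\ge2\big(1-e^{-\|\beta\|^2/8}\big)\ge\frac{1-e^{-1}}4\,r .
$$

Also $\|\sqrt{\tilde p}-\sqrt u\|\le e^{\varepsilon/2}-1\le0.65\,\varepsilon$. The triangle inequality now yields

$$
0.39\sqrt r\le0.65\,\varepsilon+T .
$$

If $\|\beta\|^2>8\varepsilon^2$, then $r\ge8\varepsilon^2$, so $0.65\,\varepsilon\le0.23\sqrt r$ and $r\le40T^2$. In this case

$$
\prod_{i\in S}\beta_i^2\le\min\{1,\|\beta\|^2\}\le40T^2 .
$$

If $\|\beta\|^2\le8\varepsilon^2$, keep $\kappa$ of the factors and apply the AM–GM inequality. This gives $\prod_{i\in S}\beta_i^2\le(8\varepsilon^2/\kappa)^\kappa$.

Adding the two bounds and using (5) proves the lemma. ∎

**The instance.** Write $\Delta=\Delta_k(h)$, which we may assume positive, and $\chi(w)=w_1\cdots w_k$. Define $\rho>0$ by

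$$
\rho^2=\min\left\{\frac14,\ \frac G{3840M},\ \frac1{4\Delta^2G}\right\}.
$$

For $\theta\in\{-1,0,1\}^G$, a record is generated as follows. Draw a label $b\in\{\pm1\}$ and a group $g\in\{1,\dots,G\}$, independently and uniformly. Then draw $\omega\in\{\pm1\}^k$ with probabilities $2^{-k}(1+\rho\theta_g\chi(\omega))$. The features are distributed in this way:

- Device 2 holds the basis vector $e_g\in\mathbb R^G$. It has $\mathcal X_2=\big[-\frac1{2\sqrt G},\frac1{2\sqrt G}\big]^G$ and $R_2=\frac12$.
- Device $2+i$, for $1\le i\le k$, holds the $i$-th coordinate of $\omega$. It has $\mathcal X_{2+i}=\{\frac1{2k}\}$ and $R_{2+i}=\frac1{2k}$.
- Every other device holds one zero feature and has $R_i=0$.

The law of the labels and groups does not depend on $\theta$, and we condition on them from now on. Let $J_g$ be the set of records in group $g$, and let $\omega^j$ be the sign vector of record $j$. Write $P^\theta$ for the law of $(\Pi,W)$, and $\theta^{(g)}$ for $\theta$ with its $g$-th entry replaced by zero.

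**Lemma 2.** *For every $\theta\in\{\pm1\}^G$,*

$$
\sum_{g=1}^G\mathrm{KL}\big(P^\theta\,\big\|\,P^{\theta^{(g)}}\big)\le480\,\rho^2M .
$$

*Proof.* Generate each record $j\in J_g$ together with an auxiliary variable $Z_j$, independently across records.

- With probability $1-\rho$, draw $\omega^j$ uniformly and set $Z_j=*$.
- With probability $\rho$, draw $\omega^j$ uniformly from $\{\chi=\theta_g\}$ and set $Z_j=\omega^j$.

This gives the required law of $\omega^j$. Given $Z=(Z_1,\dots,Z_s)$, all signs are independent, each being either fixed or uniform. Conditioning of this kind goes back to Bar-Yossef et al. (2004).

Define

$$
V_j=\big(\Pi,\ \omega^1,\dots,\omega^{j-1},\ (Z_l)_{l\ne j}\big),\qquad m_j=I(\omega^j;W\mid V_j,\,Z_j=*).
$$

*Step 1: the budget of the seed.* If $Z_j\ne*$, then $Z_j$ determines $\omega^j$. The chain rule therefore gives

$$
m\ln2\ \ge\ I(\omega^1,\dots,\omega^s;W\mid\Pi,Z)=(1-\rho)\sum_jm_j .
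$$

Since $\rho\le1/2$, we have $\sum_jm_j\le2m$.

*Step 2: reduction to two parties.* Split the $k$ coordinates into sets $S_A$ and $S_B$ of sizes $\kappa$ and $\kappa+1$. Let $X_j$ and $Y_j$ be the products of the coordinates of $\omega^j$ over these two sets.

For $j\in J_g$, the variables $X_j$ and $Y_j$ are unbiased signs. Their correlation is $\rho\theta_g$ under $\theta$ and zero under $\theta^{(g)}$. In both cases, given $(X_j,Y_j)$, the two parts of $\omega^j$ are independent and uniform subject to their products.

Fix $g$. Give Alice $(X_j)_{j\in J_g}$ and Bob $(Y_j)_{j\in J_g}$. They draw $W$ and $(Z_l)_{l\notin J_g}$ publicly, and each then draws his or her own coordinates of all records privately. Bob simulates the devices that hold the coordinates in $S_B$, and Alice simulates all the others.

This is a two-party protocol with transcript $\Pi_g=(\Pi,W,(Z_l)_{l\notin J_g})$. By data processing and Lemma 5,

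$$
\mathrm{KL}\big(P^\theta\|P^{\theta^{(g)}}\big)\le\rho^2I\big(\Pi_g;(X_j,Y_j)_{j\in J_g}\big)\le\rho^2\sum_{j\in J_g}I(V_j,W;X_j,Y_j). \tag{6}
$$

For the last inequality, apply the chain rule and note that $\Pi_g$ and the pairs preceding $j$ are functions of $(V_j,W)$.

*Step 3: one record.* The channel from $(X_j,Y_j)$ to $(V_j,W)$ does not change when we condition on $Z_j=*$. Indeed, in both cases $\omega^j$ is uniform subject to its two products, and $(V_j,W)$ is independent of $Z_j$ given $\omega^j$.

The input law of this channel is uniform under the conditioning. Without the conditioning it is at most $1+\rho$ times the uniform law. Mutual information is the minimum, over output laws, of the average divergence of the channel from that law. Hence

$$
I(V_j,W;X_j,Y_j)\le\tfrac32\,I(V_j,W;X_j,Y_j\mid Z_j=*).
$$

Now work under $Z_j=*$, where $\omega^j$ is uniform. We check the two conditions of Lemma 1 for $V=V_j$.

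1. For fixed other records and fixed $(Z_l)_{l\ne j}$, the laws of $\Pi$ under any two values of $\omega^j$ are $(\varepsilon,\delta)$-close, because $\Pi$ is part of the first device's view. These fixed variables are independent of $\omega^j$, so averaging over them gives condition 1.
2. The inputs of the devices are independent given $(Z,\omega^1,\dots,\omega^{j-1})$. By Lemma 4, they remain independent when we also condition on $(\Pi,W)$. The coordinates of $\omega^j$ lie on different devices, so condition 2 holds.

Given $(V_j,W)$, the signs $X_j$ and $Y_j$ are therefore independent, with means $\prod_{i\in S_A}\beta_i$ and $\prod_{i\in S_B}\beta_i$. A sign with mean $\mu$ has divergence at most $\mu^2$ from a uniform sign. Lemma 1 now gives

$$
I(V_j,W;X_j,Y_j)\le3\left[\Big(\frac{8\varepsilon^2}\kappa\Big)^\kappa+80m_j+160\delta\right].
$$

Substitute this into (6), sum over $g$, and use Step 1. ∎

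*Proof of Theorem 3.* Let $\bar h(z)=(h(z)+h(-z))/2$ and $\zeta(w)=\frac1{2k}\sum_iw_i$. For $\theta\in\{\pm1\}^G$, the objective is

$$
f(x)=\frac1G\sum_gF_{\theta_g}(x_{2,g}),\qquad F_\sigma(t)=2^{-k}\sum_w\big(1+\sigma\rho\chi(w)\big)\,\bar h(\zeta(w)+t).
$$

Each $F_\sigma$ is convex with a $1$-Lipschitz derivative. Since $\bar h'$ is odd and $k$ is odd,

$$
F_\sigma'(0)=\sigma\rho\,2^{-k}\sum_w\chi(w)h'(\zeta(w)),\qquad |F'_\sigma(0)|=\rho\Delta .
$$

The point $-F_\sigma'(0)$ is feasible, because $\rho\Delta\le1/(2\sqrt G)$. So the constrained minimum of $F_\sigma$ is at most $F_\sigma(0)-\rho^2\Delta^2/2$.

Define $\hat\theta_g$ as the sign $\sigma$ with $\hat x_{2,g}F_\sigma'(0)\le0$, taking $+1$ in a tie. If $\hat\theta_g\ne\theta_g$, convexity gives $F_{\theta_g}(\hat x_{2,g})\ge F_{\theta_g}(0)$. The problem separates over $g$, and therefore

$$
f(\hat x)-\min f\ge\frac{\rho^2\Delta^2}{2G}\,\#\{g:\hat\theta_g\ne\theta_g\}. \tag{7}
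$$

Next, apply Lemma 4 with all signs uniform. It shows that, given $(\Pi,W)$, the coins of device 2 are independent of the signs. Every sign configuration has positive probability, so the conditional law of these coins is the same for every configuration. Thus $\hat\theta$ is obtained from $(\Pi,W)$ by a randomized map that does not depend on $\theta$.

We finish with Assouad's argument. Draw $\theta$ uniformly from $\{\pm1\}^G$. The two-point testing bound and the triangle inequality through $\theta^{(g)}$ give

$$
\mathbb P(\hat\theta_g\ne\theta_g)\ge\frac12-\mathbb E_\theta\,\mathrm{TV}\big(P^\theta,P^{\theta^{(g)}}\big).
$$

By Pinsker's inequality, Jensen's inequality and Lemma 2,

$$
\frac1G\sum_g\mathrm{TV}\big(P^\theta,P^{\theta^{(g)}}\big)\le\sqrt{\frac{240\rho^2M}G}\le\frac14 .
$$

So at least a quarter of the guesses are wrong on average, for every value of the labels and groups. By (7), some $\theta$ has risk at least $\rho^2\Delta^2/8$. Since $8\cdot3840<2^{15}$, the theorem follows. ∎

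### A.4 Proofs of Corollaries 2 and 3

We first estimate $\Delta_k$ for the logistic loss. Its derivative has the partial fraction expansion

$$
h'(z)=-\frac12+\frac12\tanh\frac z2=-\frac12+\sum_{l=1,3,5,\dots}\left(\frac1{z-\mathrm i\pi l}+\frac1{z+\mathrm i\pi l}\right).
$$

The expectation that defines $\Delta_k$ equals $k!\,(2k)^{-k}$ times the divided difference of $h'$ at the nodes $z_j=(k-2j)/(2k)$, $0\le j\le k$. The divided difference of $1/(z-v)$ is $(-1)^k/\prod_j(z_j-v)$.

For odd $k$ the nodes form pairs $\pm z_j$. When $v=\pm\mathrm i\pi l$, each pair contributes the factor $-(\pi^2l^2+z_j^2)$ to the product. So all poles give real terms of the same sign. Keeping only $l=1$ and using $k!\ge(k/e)^k$, we get

$$
1\ge\Delta_k\ge\frac{2\,k!\,(2k)^{-k}}{(\pi^2+1/4)^{(k+1)/2}}\ge\frac12\,18^{-k}. \tag{8}
$$

*Corollary 2.* Take $\kappa=\lceil2\ln s/\ln\ln s\rceil$ and $G=\lceil\sqrt m\rceil$. For large $s$ we have $n\ge2\kappa+3$ and $(8/\kappa)^\kappa\le1/s$, so $M\le m+2\le3m$. Theorem 3 gives risk at least $2^{-15}\Delta_k^2/(3\sqrt m)$. By (8), $\Delta_k\ge s^{-\mathcal O(1/\ln\ln s)}$. The upper bound is Theorem 1.

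For the last assertion, take

$$
h(z)=\frac{z^2}4-\frac{\cos(\pi kz)}{2(\pi k)^7}.
$$

It satisfies Assumption 1 with $L=2$, and $0\le h''\le1$. Since $\mathbb E[\chi(\omega)e^{\mathrm i\pi k\zeta(\omega)}]=\mathrm i^k$ for uniform $\omega$, and $k\ge3$ is odd, we have $\Delta_k=\frac12(\pi k)^{-6}$. The same choice of $\kappa$ and $G$ gives the polylogarithmic factor.

*Corollary 3.* Take $\kappa=(n-3)/2$ and $G=\lceil\sqrt m\rceil$. Since $(8/\kappa)^\kappa\le e^{8/e}<19$, we have $M\le20m$. Theorem 3 and (8) give the lower bound, and Theorem 2 gives the upper bound. ∎

### A.5 Three lemmas

**Lemma 3.** *Assumption 1 implies (2) with $\Lambda=\mathcal O(L)$.*

*Proof.* Fix a smooth function $\psi_1$ that is compactly supported in $(-2,2)$ and equals $1$ on $[-1,1]$. Fix a smooth function $\psi_2$ that is compactly supported in $(1,2)$ and has integral $1$.

The function $\psi_1\ell'-\psi_2\int\psi_1\ell'$ agrees with $\ell'$ on $[-1,1]$ and has mean zero. It extends to a $4$-periodic $C^6$ function whose sixth derivative is $\mathcal O(L)$. Six integrations by parts bound its Fourier coefficients by $\mathcal O(L\nu^{-6})$. ∎

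The next lemma is the standard rectangle property of protocols.

**Lemma 4.** *Suppose that the inputs of the devices are independent given a variable $Z$, and that the inputs and $Z$ are jointly independent of the seed and the coins. Then the $n$ pairs (input, private coins) are independent given $(Z,W,\Pi)$.*

*Proof.* The pairs are independent given $Z$, $W$ and the public coins. Given these and the earlier messages, the next message is a function of a single pair. Conditioning on it therefore preserves independence. Induct on the number of messages. ∎

**Lemma 5** (Hadar et al., 2019; inequality (10) of the arXiv version, which follows from their Theorems 4 and 5). *Let Alice hold $X$ and Bob hold $Y$, where $(X_j,Y_j)$ are finitely many independent pairs of unbiased signs with correlation $\rho\in[-1,1]$. Let $P^\rho$ be the law of the transcript $\Pi$ of a fixed randomized interactive protocol. Then*

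$$
\mathrm{KL}(P^\rho\|P^0)\le\rho^2I(\Pi;X,Y),
$$

*where the mutual information is computed under correlation $\rho$.*
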